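# Online Subspace Descent under Gradient Noise: A Sharp Momentum Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Subspace Descent confines each weight update to a subspace learned by online PCA. With stochastic gradients, that subspace can settle on the noise and become orthogonal to the true gradient, and the continuous-time limit then stops. We show that the algorithm keeps moving. Fluctuations of the projector and of the weights combine into a second-order drift orthogonal to the subspace, whose sign depends on the momentum coefficient $\beta$. For $\beta\ge 1/2$, unnormalized online PCA and bounded symmetric noise with a density, we prove convergence on smooth nonconvex losses from every initial point and at every rank. No spectral gap, growing batch, random projection or error feedback is needed. The threshold is sharp: for every $\beta<1/2$, the iterates can climb a strongly convex quadratic and stay away from its minimizer. The squared step sizes must have an infinite sum, contrary to the Robbins–Monro rule. We also show that skewed noise, per-sample normalization and Adam can each turn the drift uphill.

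## 1 Introduction

Low-rank optimizers such as GaLore [2] save memory by storing their state for a projected gradient. Online Subspace Descent, due to Liang, Liu, Chen and Liu [1], learns the projection with one step of online PCA per iteration. Its analysis is in continuous time with exact gradients, where the Hamiltonian of the base optimizer decreases whatever the projector does.

Minibatch noise changes the picture, because PCA cannot tell a large gradient from large noise. He et al. [3] used this to construct a problem on which GaLore never converges. We ask the corresponding question for the online projector: *once noise holds the subspace orthogonal to the true gradient, what do the weights do?*

They drift out of the subspace. Each sample both pushes the weights and turns the projector, and the product of these effects has nonzero mean. At step size $\epsilon$, the drift becomes visible after order $\epsilon^{-2}$ iterations, so the continuous-time limit misses it.

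We prove that the drift descends for $\beta\ge1/2$, which gives a global convergence theorem (Theorem 1). To our knowledge, this is the first convergence guarantee for Online Subspace Descent at a fixed batch size with anisotropic noise. We then compute the drift exactly near stable rest points (Theorem 2) and use it to show that $1/2$ cannot be lowered.

> **Algorithm 1: Online Subspace Descent with momentum.** Fix $1\le k<n$, $\alpha,\lambda>0$ and $\beta\in[0,1)$. Start from $W_0\in\mathbb R^{n\times m}$, an orthonormal $P_0\in\mathbb R^{n\times k}$ and $M_{-1}=0$. With $G_t=\nabla L(W_t)+\Xi_t$, set
> $$M_t=\beta M_{t-1}+(1-\beta)P_t^\top G_t,\qquad W_{t+1}=W_t-\epsilon_tP_tM_t,$$
> $$P_{t+1}=P_t-\tfrac{\alpha\epsilon_t}{2}\nabla L_{G_t}(P_t),\qquad L_G(P)=\|PP^\top G-G\|^2+\lambda\|P^\top P-I\|^2 .$$

This is the algorithm of [1] with momentum for $W$, gradient descent for $P$ and no weight decay. There is one change: [1] feeds $G_t/\|G_t\|$ to the PCA loss. Section 5.4 shows that Theorem 1 is false with that normalization.

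## 2 Optimization Background

Norms and inner products are Frobenius.

**Assumption 1.**

i) $L$ is $C^\infty$ and has compact sublevel sets.

ii) The $\Xi_t$ are independent copies of a bounded random matrix $\Xi$ that has a density and the same law as $-\Xi$.

iii) $\epsilon_t=\bar\epsilon\,(t+t_0)^{-\gamma}$ with $\bar\epsilon>0$ and $0<\gamma<1$.

*With high probability* means with probability tending to one as $t_0\to\infty$, all else fixed. Put
$$A=\mathbb E\,\Xi\Xi^\top,\qquad \sigma^2=\min_{\|B\|=1}\mathbb E\langle B,\Xi\rangle^2>0.$$

**The averaged flow.** Let $\mathcal X$ be the manifold of pairs $X=(W,P)$ with $P^\top P=I$. With $\Pi=PP^\top$ and $G=\nabla L(W)+\Xi$, define
$$\hat F=(\hat F_W,\hat F_P)=\big(-\Pi G,\ \alpha(I-\Pi)GG^\top P\big).$$
Its mean is
$$F=\big(-Pz,\ \alpha r+\alpha(I-\Pi)\nabla L\,z^\top\big),\qquad z=P^\top\nabla L,\quad r=(I-\Pi)AP.$$
Let $\Phi_s$ be the flow of $F$. Along it $\frac{d}{ds}L=-\|z\|^2$, so it exists for all $s\ge0$. On compact sets $\|F\|\asymp\|z\|+\|r\|$.

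The *rest points*, where $F=0$, are those at which $P$ spans an invariant subspace of $A$ orthogonal to $\nabla L$. They need not be stationary points of $L$.

**Linearization.** At a rest point, rotate $\mathbb R^n$ so that
$$P=\binom I0,\qquad \nabla L=\binom0g,\qquad \Xi=\binom\xi\zeta,\qquad A=\operatorname{diag}(A_1,A_2).$$
Let $H$ be the Hessian of $L$ in the first $k$ rows of $W$, and set
$$JZ=gZ^\top,\qquad J^*\Theta=\Theta^\top g,\qquad \Gamma\Theta=\Theta A_1-A_2\Theta.$$
The operators $H$ and $\Gamma$ are self-adjoint, and may be indefinite or singular. Differentiating $F$ shows that perturbations $\delta W=\binom Y0$, $\delta P=\binom0\Theta$ keep this form and obey
$$\dot Y=-Z,\qquad \dot\Theta=\alpha(JZ-\Gamma\Theta),\qquad Z=HY+J^*\Theta. \tag{1}$$
Here $\delta z=Z$ and $\|\delta r\|=\|\Gamma\Theta\|$. The vector $\hat F$ is such a perturbation, with
$$(Y_0,\Theta_0)=(-\xi,\ \alpha g\xi^\top)+(0,\ \alpha\zeta\xi^\top). \tag{2}$$
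We call the solution of (1) started from (2) the *response* to a sample.

## 3 Descent Outside the Subspace

### 3.1 Where One Half Comes From

This subsection is motivation only. Take $n=2$, $m=k=1$ and $P=(\cos\theta,\sin\theta)^\top$. Start at a rest point with $\theta=0$, and neglect $\zeta$ and $\Gamma$.

A sample $\xi$ turns the projector to $\theta_0=\alpha\epsilon g\xi$ and moves the weights a total of $-\epsilon\xi$ along $P$. Momentum postpones a fraction $\beta$ of this move until after the turn. The second coordinate therefore changes by $-\beta\epsilon\xi\theta_0$.

The curvature of the loss then pulls the weights back, and $\theta$ returns to zero in proportion. The average tilt on the way back is $\theta_0/2$. The round trip changes the second coordinate by
$$-\alpha\epsilon^2\xi^2\big(\beta-\tfrac12\big)\,g .$$
This is a gradient step in the direction that the projector discards.

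### 3.2 Main Result

**Theorem 1.** *Let Assumption 1 hold, let $\beta\ge1/2$, and fix any $(W_0,P_0)\in\mathcal X$. There is a constant*
$$\kappa>\alpha\big(\beta-\tfrac12\big)k\sigma^2$$
*such that, for every $\delta>0$, with high probability the iterates are bounded and*
$$L(W_j)-L(W_i)\le\delta+\sum_{t=i}^{j-1}\epsilon_t^2\big(\delta-\kappa\|\nabla L(W_t)\|^2\big)\qquad\text{for all } i\le j. \tag{3}$$
*If also $\sum_t\epsilon_t^2=\infty$, that is $\gamma\le1/2$, then with high probability $L(W_t)$ converges to a critical value of $L$ and*
$$\frac{\sum_{t<T}\epsilon_t^2\|\nabla L(W_t)\|^2}{\sum_{t<T}\epsilon_t^2}\longrightarrow0\qquad(T\to\infty).$$
*In particular, $L(W_t)\to\min L$ when $L$ is convex.*

### 3.3 Difficulty in the Analysis

The gain in (3) has the same order as the loss that noise injects through the Hessian, and near a minimizer it is much smaller. The injected loss must therefore be cancelled exactly, and the usual smoothness bound is too crude.

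The theory of motion along a manifold of equilibria [8, 9] performs such cancellations, but it requires a smooth attracting manifold. Our rest points can be unstable or degenerate and need not form a manifold.

## 4 Gradient Noise Meets Subspace Descent: A Lyapunov Analysis

The proof has two parts.

- Section 4.1 reduces the algorithm to a first-order operator $\mathcal L_0$ and a second-order operator $\mathcal L_1$. The latter matters only at rest points.
- Sections 4.2 and 4.3 build a Lyapunov function by subtracting from the loss what the averaged flow is about to dissipate.

Section 4.4 combines them.

### 4.1 A Second-Order Expansion

This subsection uses only that the noise is i.i.d., bounded and centered. Let $\bar\beta=\beta/(1-\beta)$ and define $X_t=(W_t',P_t')$ by
$$W_t'=W_t-\epsilon_t\bar\beta P_tM_{t-1},\qquad P_t'=P_t(P_t^\top P_t)^{-1/2}.$$
Write $\mathbb E_t$ for expectation given $\Xi_0,\dots,\Xi_{t-1}$, which determine $X_t$. Extend smooth functions $f$ on $\mathcal X$ to full-rank $P$ through the polar map $P\mapsto P'$, and put
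$$\mathcal L_0f=\langle\nabla f,F\rangle,\qquad \mathcal L_1f=\tfrac12\mathbb E\,\nabla^2f[\hat F,\hat F]-\beta\,\mathbb E\langle\nabla_Wf,\hat F_PP^\top G\rangle. \tag{4}$$
Fix a compact set $\mathcal K\subset\mathcal X$. Call $f$ *admissible* if $\|P^\top\nabla_Wf\|+\|\nabla_Pf\|=O(\|F\|)$ on $\mathcal K$.

**Lemma 1.** *Let $t_0$ be large, depending on $\mathcal K$, and suppose $X_0,\dots,X_t\in\mathcal K$. Then $X_t=(W_t,P_t)+O(\epsilon_t)$. For admissible $f$, the increment $\Delta f=f(X_{t+1})-f(X_t)$ satisfies*
$$\Delta f=O(\epsilon_t\|F\|+\epsilon_t^2),\qquad \mathbb E_t\Delta f=\epsilon_t\mathcal L_0f+\epsilon_t^2\mathcal L_1f+O(\epsilon_t^2\|F\|+\epsilon_t^3).$$
*The right sides are evaluated at $X_t$, and the implied constants are deterministic.*

*Proof.* For large $t_0$ we have $0\le\epsilon_t-\epsilon_{t+1}\le\alpha\lambda\epsilon_t^2$. With $C=G_tG_t^\top$, the projector update is
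$$\Delta P=\alpha\epsilon_t\big[(I-P_tP_t^\top)C+(C+2\lambda I)(I-P_tP_t^\top)\big]P_t .$$
Hence $S_t=P_t^\top P_t-I$ satisfies
$$S_{t+1}=S_t-2\alpha\epsilon_t(S_tB+BS_t)+\Delta P^\top\Delta P,\qquad B=P_t^\top CP_t+\lambda(I+S_t).$$

Let $K$ bound $\|\nabla L\|+\|\Xi\|$ within distance one of $\mathcal K$. Let $K'\epsilon_t^2$ bound $\|\Delta P\|^2$ whenever $\|G_t\|\le K$ and $\|S_t\|\le1/2$. We show by induction that
$$\|M_{t-1}\|\le2K,\qquad \|S_t\|\le K'\epsilon_t/(\alpha\lambda).$$
For large $t_0$, these bounds give $\|W_t-W_t'\|\le1$, so $\|G_t\|\le K$ and $\|M_t\|\le2K$. They also make $B$ bounded with $B\succeq\frac\lambda2I$. Therefore
$$\|S_{t+1}\|\le(1-2\alpha\lambda\epsilon_t)\|S_t\|+K'\epsilon_t^2\le K'\epsilon_{t+1}/(\alpha\lambda).$$
This proves the first claim.

Since $(I-P_tP_t^\top)P_t=-P_tS_t$, we have $\Delta P=\epsilon_t\hat F_P+O(\epsilon_t^2)$, where $\hat F$ is evaluated at $(X_t,\Xi_t)$. The derivative of the polar map at $P_t'$ fixes the tangent vector $\hat F_P$, so
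$$\Delta P'=\epsilon_t\hat F_P+O(\epsilon_t^2).$$
The identity $(1+\bar\beta)M_t=\bar\beta M_{t-1}+P_t^\top G_t$ gives
$$\begin{aligned}\Delta W'&=-\epsilon_tP_tP_t^\top G_t-\epsilon_{t+1}\bar\beta\,\Delta P\,M_t+(\epsilon_t-\epsilon_{t+1})\bar\beta P_tM_t\\&=\epsilon_t\hat F_W-\epsilon_t^2\bar\beta\hat F_PM_t+P_t'\cdot O(\epsilon_t^2)+O(\epsilon_t^3).\end{aligned} \tag{5}$$

Now expand $f$ to second order. By admissibility, the remainder in $\Delta P'$ and the term $P_t'\cdot O(\epsilon_t^2)$ contribute $O(\epsilon_t^2\|F\|)$. Admissibility also gives $\langle\nabla f,\hat F\rangle=O(\|F\|)$. Finally, $M_{t-1}$ is known at time $t$, so
$$\mathbb E_t[\bar\beta\hat F_PM_t]=\beta\,\mathbb E[\hat F_PP^\top G]+O(\|F\|+\epsilon_t).$$
Both estimates follow. ∎

**Lemma 2.** *Let $f$ be admissible, $\mathcal C\subset\mathcal K$ compact, $w$ continuous and $c,\eta>0$. Suppose $\mathcal L_0f\le-c\|F\|^2$ on $\mathcal C$, and $\mathcal L_1f<w$ at the rest points in $\mathcal C$. Then, with high probability,*
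$$f(X_j)-f(X_i)\le\eta+\sum_{t=i}^{j-1}\epsilon_t^2w(X_t)$$
*for all $i\le j$ such that $X_0,\dots,X_{j-1}\in\mathcal K$ and $X_i,\dots,X_{j-1}\in\mathcal C$. For any fixed $t_0$ allowed by Lemma 1, the same holds almost surely for all sufficiently large $i$.*

*Proof.* Let $d_t=\Delta f-\mathbb E_t\Delta f$ before the first exit from $\mathcal K$, and $d_t=0$ afterwards. Lemma 1 gives the predictable bound $|d_t|\le K(\epsilon_t\|F\|+\epsilon_t^2)$ for some $K$.

Apply Hoeffding's lemma with exponent $c/(2K^2\epsilon_i)$, followed by the maximal inequality for nonnegative supermartingales. Outside an event of probability $\exp(-c\eta/(2K^2\epsilon_i))$,
$$\sum_{t=i}^{j-1}d_t\le\eta+\frac c2\sum_{t=i}^{j-1}\big(\epsilon_t\|F(X_t)\|^2+\epsilon_t^3\big)$$
for all $j$ up to the exit time. These probabilities have a finite sum over $i$, and the sum tends to zero as $t_0\to\infty$.

Adding the conditional means, each step in $\mathcal C$ contributes at most
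$$\epsilon_t^2\Big[\mathcal L_1f+O(\|F\|+\epsilon_t)-\frac{c}{2\epsilon_t}\|F\|^2\Big].$$
For small $\epsilon_t$ the bracket is at most $w$ throughout $\mathcal C$. Near the rest points this follows from the strict inequality and compactness, and elsewhere the last term dominates. A union bound and the Borel–Cantelli lemma give the two conclusions. ∎

### 4.2 The Flow Dissipates More than the Noise Injects

From here through Section 4.4, Assumption 1 holds and $\beta\ge1/2$. Third moments of $\Xi$ vanish, so at a rest point (4) gives
$$\mathcal L_1L=\tfrac12\mathbb E\langle\xi,H\xi\rangle-\alpha\beta\,\mathbb E\|g\xi^\top\|^2. \tag{6}$$

**Lemma 3.** *There is $\kappa>\alpha(\beta-\frac12)k\sigma^2$ such that, at every rest point in $\mathcal K$, the response satisfies either*
$$\int_0^\infty\mathbb E\big(\|Z_s\|^2+\|\Gamma\Theta_s\|^2\big)\,ds=\infty$$
*or*
$$\int_0^\infty\mathbb E\|Z_s\|^2\,ds\ge\mathcal L_1L+\kappa\|g\|^2 .$$

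*Proof.* Suppose the first integral is finite.

*Step 1: every solution of (1) converges.* The initial conditions for which $Z$ and $\Gamma\Theta$ are square integrable form a linear subspace. It contains (2) almost surely. Since (2) is polynomial in $(\xi,\zeta)$ and $\Xi$ has a density, it contains (2) for every $(\xi,\zeta)$. These vectors span the whole space, because $\zeta\xi^\top$ ranges over a set containing all rank-one matrices.

A square-integrable exponential polynomial decays exponentially. Thus $\dot Y$ and $\dot\Theta$ are integrable, and every solution has a limit with $Z_\infty=0$ and $\Gamma\Theta_\infty=0$.

*Step 2: $\Gamma\succeq0$.* For $\mu>0$, consider the self-adjoint operator
$$T(\mu)=\begin{pmatrix}\mu+H&J^*\\ J&\alpha^{-1}+\mu^{-1}\Gamma\end{pmatrix}.$$
It is positive definite for large $\mu$. If $\Gamma$ had a negative eigenvalue, $T(\mu)$ would have one for small $\mu$, and so would be singular at some $\mu>0$. A kernel vector $(Y,\Theta)$ would give the solution $e^{\mu s}(Y,\Theta)$ of (1), contradicting Step 1.

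*Step 3: the odd part.* The two summands of (2) are odd and even in $\Xi$. Their responses $Z^{\rm o}$ and $Z^{\rm e}$ therefore satisfy
$$\mathbb E\|Z_s\|^2=\mathbb E\|Z^{\rm o}_s\|^2+\mathbb E\|Z^{\rm e}_s\|^2.$$
Define
$$Q=\tfrac12\langle Y,HY\rangle-\tfrac1{2\alpha}\|\Theta\|^2=\tfrac12\langle Y,Z\rangle-\tfrac1{2\alpha}\langle\Theta,\Theta+\alpha JY\rangle.$$
Along (1),
$$\dot Q=-\|Z\|^2+\langle\Theta,\Gamma\Theta\rangle\ge-\|Z\|^2.$$
For the odd response, $\Theta+\alpha JY$ starts at zero and has derivative $-\alpha\Gamma\Theta$. It stays in the range of $\Gamma$, which is orthogonal to $\Theta_\infty$. Hence $Q_\infty=0$, and
$$\int_0^\infty\|Z^{\rm o}_s\|^2ds\ge Q_0=\tfrac12\langle\xi,H\xi\rangle-\tfrac\alpha2\|g\xi^\top\|^2 .$$
By (6), the expectation of the right side is $\mathcal L_1L+\alpha(\beta-\frac12)\mathbb E\|g\xi^\top\|^2$. Applying the definition of $\sigma^2$ to each entry gives $\mathbb E\|g\xi^\top\|^2\ge k\sigma^2\|g\|^2$.

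*Step 4: the even part.* Here $Z^{\rm e}_0=\alpha\xi\zeta^\top g=\alpha P^\top\Xi\Xi^\top\nabla L$. This is a nonzero polynomial in $\Xi$ when $g\neq0$. The density assumption and compactness give $\mathbb E\|Z_0^{\rm e}\|^2\ge c\|g\|^2$ with a uniform $c>0$.

For $s\le1$, $\dot\Theta$ is uniformly bounded and $\dot Z=-HZ+\dot\Theta^\top g$. Both $Z^{\rm e}$ and $\dot Z^{\rm e}$ are therefore $O(\|g\|)$. It follows that
$$\int_0^1\mathbb E\|Z_s^{\rm e}\|^2ds\ge c_0\|g\|^2$$
with a uniform $c_0>0$. Take $\kappa=\alpha(\beta-\frac12)k\sigma^2+c_0$. ∎

### 4.3 A Lyapunov Function That Looks Ahead

Let $\mathcal K=\{(W,P)\in\mathcal X:L(W)\le\ell\}$. This set is compact and forward invariant under $\Phi_s$.

**Lemma 4.** *For every $\delta>0$ there are an admissible $f$ and $c>0$ such that $|f-L|\le\delta$ everywhere, $\mathcal L_0f\le-c\|F\|^2$ on $\mathcal K$, and*
$$\mathcal L_1f<\delta-\kappa\|\nabla L\|^2\quad\text{at every rest point in }\mathcal K.$$

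*Proof.* Let $\psi=\frac12\operatorname{tr}(P^\top AP)$, whose gradient on $\mathcal X$ is $(0,r)$. Put $K_0=\frac\alpha2\max_{\mathcal K}\|\nabla L\|^2$ and take $\rho>0$ with $K_0\rho<1$. Since $\mathcal L_0\psi=\alpha\langle r,r+\nabla L\,z^\top\rangle$, Young's inequality gives
$$\mathcal L_0(L-\rho\psi)\le-q\ \text{ on }\mathcal K,\qquad q=(1-K_0\rho)\|z\|^2+\tfrac{\alpha\rho}2\|r\|^2 .$$
For $\tau>0$, define
$$I_\tau=\int_0^\tau q\circ\Phi_s\,ds,\qquad f_\tau=L-\rho\psi-\rho\big(1-e^{-I_\tau/\rho}\big).$$
Then $|f_\tau-L|\le\rho(1+\operatorname{tr}A)$.

The identity $F\circ\Phi_s=D\Phi_s\,F$ gives $\|F\circ\Phi_s\|\asymp\|F\|$ on $\mathcal K$ for $s\le\tau$. Thus $\nabla I_\tau=O(\|F\|)$, and $f_\tau$ is admissible. Also $\mathcal L_0I_\tau=q\circ\Phi_\tau-q$, so
$$\mathcal L_0f_\tau\le-q+e^{-I_\tau/\rho}(q-q\circ\Phi_\tau)\le-e^{-I_\tau/\rho}\,q\circ\Phi_\tau\le-c\|F\|^2$$
for some $c=c(\rho,\tau)>0$.

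At a rest point, $z\circ\Phi_s$ and $r\circ\Phi_s$ vanish, and their derivatives in the direction $\hat F$ are given by the response. Hence
$$\mathcal L_1f_\tau=\mathcal L_1L-\rho\mathcal L_1\psi-\int_0^\tau\mathbb E\Big[(1-K_0\rho)\|Z_s\|^2+\tfrac{\alpha\rho}2\|\Gamma\Theta_s\|^2\Big]ds .$$
This is nonincreasing in $\tau$. By Lemma 3, its limit is either $-\infty$ or at most $-\kappa\|g\|^2+K_1\rho$, where
$$K_1=\max_{\mathcal K}\Big(|\mathcal L_1\psi|+K_0\big|\mathcal L_1L+\kappa\|\nabla L\|^2\big|\Big).$$
Choose $\rho$ so that also $\rho(1+\operatorname{tr}A+K_1)<\delta$. The sets of rest points at which $\mathcal L_1f_\tau<\delta-\kappa\|g\|^2$ are relatively open and increase with $\tau$. They cover the compact set of rest points in $\mathcal K$, so one finite $\tau$ suffices. ∎

### 4.4 Convergence from Every Initial Point

*Proof of Theorem 1.* The critical values of $L$ form a closed set, which has measure zero by Sard's theorem. Choose an interval $[\ell',\ell]$ free of them, with $L(W_0)<\ell'<\ell$. Take $\mathcal K$ as in Section 4.3.

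By Lemmas 2 and 4, for each $\delta>0$ we have
$$L(W_j')-L(W_i')\le3\delta+\sum_{t=i}^{j-1}\epsilon_t^2\big(\delta-\kappa\|\nabla L(W_t')\|^2\big) \tag{7}$$
up to the first exit from $\mathcal K$. This holds for all $i$ with high probability, and for all large $i$ almost surely.

Let $[a,b]$, with $a<b\le\ell$, contain no critical value. Choose $\delta$ so that $6\delta<b-a$ and $\delta\le\kappa\|\nabla L\|^2$ on $\{a\le L\le b\}$. The summands in (7) are then nonpositive in this band. A single step changes the loss by $O(\epsilon_t)$, so for small steps (7) forbids a passage from below $a$ to above $b$.

Applied to $[\ell',\ell]$, this shows that with high probability $X_t$ never leaves $\mathcal K$. Since $W_t-W_t'=O(\epsilon_t)$, inequality (3) follows from (7) with a smaller $\delta$.

On the event of no exit, almost surely, (7) eventually holds for every rational $\delta>0$. If $\liminf L(W_t)<\limsup L(W_t)$, some band without critical values would be crossed upward infinitely often. Hence $L(W_t)$ converges.

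Now suppose $\sum\epsilon_t^2=\infty$. Dividing (7) by $\sum_{t<j}\epsilon_t^2$ bounds the upper limit of the weighted average by $\delta/\kappa$, for every $\delta$. In particular some accumulation point is stationary, and the limiting loss is a critical value. ∎

**Remark (updating the projector first).** Suppose $P_{t+1}$ replaces $P_t$ in the updates of $M_t$ and $W_{t+1}$. The first line of (5) becomes
$$\Delta W'=-\epsilon_tP_{t+1}P_{t+1}^\top G_t-\epsilon_t\bar\beta\,\Delta P\,M_{t-1}+(\epsilon_t-\epsilon_{t+1})\bar\beta P_{t+1}M_t .$$
Lemma 1 then holds with $\beta$ replaced by $1$ in (4). Theorem 1 follows for every $\beta\in[0,1)$, with $\kappa>\alpha k\sigma^2/2$. The threshold is thus a cost of running the two updates in parallel.

## 5 Sharpness

### 5.1 What Is the Drift Exactly?

Let $x$ denote the last $n-k$ rows of $W$. A *stable chart* over a compact set $\mathcal B$ is a system of smooth local coordinates $(x,u)$ for $(W,\Pi)$ with two properties:

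- The points $u=0$ are rest points with $\Pi=\operatorname{diag}(I,0)$.
- In the expansion $\dot u=\mathcal A(x)u+O(\|u\|^2)$ of the averaged flow, all eigenvalues of $\mathcal A(x)$ have negative real part for $x\in\mathcal B$.

Such a chart exists near any local minimizer with positive definite Hessian, provided $\lambda_k(A)>\lambda_{k+1}(A)$. Work in an ordered eigenbasis of $A$, let $y(x)$ locally minimize $L$ over the first $k$ rows $W_1$, and take $u=(W_1-y(x),\Pi_{21})$. Then $\mathcal A(x)$ is the system (1). At the minimizer it equals $\operatorname{diag}(-H,-\alpha\Gamma)$, with $H,\Gamma\succ0$.

Using the response at $(x,0)$, define
$$v(x)=-\beta\,\mathbb E[\Theta_0\xi]-\int_0^\infty\mathbb E[\Theta_sZ_s]\,ds. \tag{8}$$

**Theorem 2.** *Let the noise be i.i.d., bounded and centered, and keep parts i) and iii) of Assumption 1. Let $(x_t,u_t)$ be the coordinates of $X_t$ in a stable chart, with $u_0=0$. For every $\delta>0$, with high probability,*
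$$\|u_j\|\le\delta,\qquad \Big\|x_j-x_i-\sum_{t=i}^{j-1}\epsilon_t^2v(x_t)\Big\|\le\delta+\delta\sum_{t=i}^{j-1}\epsilon_t^2 \tag{9}$$
*for all $i\le j$ up to the first exit of $x_t$ from $\mathcal B$.*

*Proof.* In the chart, $\|F\|\asymp\|u\|$ and $\dot x=-\Theta Z+O(\|u\|^3)$. Along $u_s=e^{s\mathcal A(x)}u$, define
$$p(x,u)=\int_0^\infty\|u_s\|^2ds,\qquad \phi(x,u)=-\int_0^\infty\Theta_sZ_s\,ds.$$
Both are smooth in $x$ and quadratic in $u$. They are admissible, as are the entries of $x$. By construction,
$$\mathcal L_0p=-\|u\|^2+O(\|u\|^3),\qquad \mathcal L_0(x+\phi)=O(\|u\|^3),\qquad \mathcal L_1(x+\phi)\big|_{u=0}=v.$$

Fix a small $\delta'>0$. Then take $\mathcal K=\{x\in\mathcal B,\ p\le\rho\}$ with $\rho$ sufficiently small.

First apply Lemma 2 to $p$ on the part of $\mathcal K$ where $p\ge\rho/2$, with $w=0$ and $\eta=\rho/4$. This part contains no rest points. We conclude that $p$ does not exceed $\rho$ before $x_t$ leaves $\mathcal B$.

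Next apply Lemma 2 on $\mathcal K$ to $f=\langle a,x+\phi\rangle+\delta'p$, for each signed coordinate matrix $a$. Take $\eta=\delta'$ and
$$w=\langle a,v\rangle+\delta'\Big(1+\max_{u=0}|\mathcal L_1p|\Big).$$
Since $f=\langle a,x\rangle+O(\rho)$, this gives (9). ∎

By Gronwall's inequality, $x_t$ follows $\dot x=v(x)$ on bounded intervals of the clock $\sum_{i<t}\epsilon_i^2$, while that solution stays in the interior of $\mathcal B$.

Suppose $\gamma\le1/2$, $v(0)=0$, and all eigenvalues of $Dv(0)$ have positive real part. Then from rest points arbitrarily close to $x=0$, the iterates leave a fixed neighborhood with high probability. We say that the point *repels*. At a strongly convex minimizer this is incompatible with (3).

### 5.2 Can the Step Sizes Be Square Summable?

No. Let $1/2<\gamma<1$, so that the Robbins–Monro conditions hold. Then $\sum_t\epsilon_t^2\to0$ as $t_0\to\infty$. From any rest point interior to a stable chart, (9) gives
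$$\sup_t\|W_t-W_0\|\to0\quad\text{in probability}.$$
Thus, for every $\beta$ and whenever $\lambda_k(A)>\lambda_{k+1}(A)$, the algorithm stalls at nonstationary points arbitrarily near any nondegenerate minimizer.

### 5.3 Can the Momentum Be Smaller than One Half?

The remaining examples have $n=2$ and $k=1$. We write the rows of $W$ as vectors $y,x\in\mathbb R^m$, write $\Theta=\theta$, and take
$$L=\tfrac12y^\top H_1y+\tfrac12x^\top H_2x,\qquad g=H_2x.$$

When the noise is symmetric, we compute with $\zeta=0$. To meet Assumption 1, add independent entries uniform on $[-\eta,\eta]$. The points $y=0$, $\theta=0$ remain at rest, and $\mathcal A$, $v$ and $Dv$ vary continuously with $\eta$. All strict inequalities used below persist for small $\eta$.

**Proposition 1.** *For every $\beta<1/2$, $\alpha>0$ and $\gamma\le1/2$, there are a strongly convex quadratic, a noise satisfying Assumption 1 and an initial point such that, with high probability,*
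$$\inf_t\|\nabla L(W_t)\|>0,\qquad \liminf_tL(W_t)>2L(W_0)>0=\min L .$$

*Proof.* Take $m=1$, $H_1=h=\alpha/(1-2\beta)$, $H_2=1$ and $\xi=\pm1$. Then $g=x$ and $\Gamma=1$. The system (1) has determinant $\alpha h$ and trace $-d$, where $d=h+\alpha-\alpha x^2$. Since $h\ge\alpha$, it is stable on $\mathcal B=[1/4,4/3]$.

The variable $\chi=\theta+\alpha gy$ satisfies
$$\chi_0=0,\qquad \dot\chi=-\alpha\theta,\qquad \ddot\chi+d\dot\chi+\alpha h\chi=0.$$
Multiplying the last equation by $\dot\chi$ and integrating gives $\int\theta^2=\theta_0^2/(2d)$, where $\theta_0=\alpha g\xi$. Now integrate $\theta\dot\theta=\alpha g\theta Z-\alpha\theta^2$ and substitute in (8):
$$v(x)=\alpha x\Big(\frac12-\beta-\frac{\alpha}{2(h+\alpha-\alpha x^2)}\Big).$$
This is positive on $[1/4,0.9]$ and negative on $[1.1,4/3]$.

Start at $x_0=1/2$, $u_0=0$. In (9), take $\delta$ smaller than $0.05$ and than the minimum of $|v|$ on these two intervals. During a stay in the first interval, $x_t$ cannot fall by more than $\delta$, and it must leave because $\sum\epsilon_t^2=\infty$. During a stay in the second, it cannot rise by more than $\delta$.

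Hence $x_t$ remains in $\mathcal B$ and eventually stays above $0.8$. The loss starts at $1/8$ and has lower limit at least $0.32$. ∎

### 5.4 What If the Noise Is Skewed or the Gradient Is Normalized?

**Skewed noise.** Take $m=1$, $H_1=h$, and centered noise with $\mathbb E\xi\zeta=0$ and $\Gamma=\mathbb E\xi^2-\mathbb E\zeta^2>0$. At the minimizer, the response is $Z_s=-h\xi e^{-hs}$ and $\theta_s=\alpha\zeta\xi e^{-\alpha\Gamma s}$. Thus
$$v(0)=\alpha\Big(\frac h{h+\alpha\Gamma}-\beta\Big)\mathbb E[\zeta\xi^2].$$
If this is nonzero and $\gamma\le1/2$, iterates started at the minimizer move a distance that does not shrink with the step size. The symmetry assumption therefore cannot simply be dropped.

**Proposition 2.** *If the PCA loss receives $G_t/\|G_t\|$, a strongly convex minimizer can repel under Assumption 1 whenever $\beta<\frac12+\frac1m$. For $m\le2$ this includes every $\beta\in[0,1)$.*

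*Proof.* Take $H_1=hI$, $H_2=I$ and $\xi$ uniform on the unit sphere. Near the minimizer $\|G\|$ is bounded below, so $GG^\top/\|G\|^2$ is smooth, bounded and positive semidefinite. These are the only properties of $GG^\top$ used in Section 4.1. Theorem 2 therefore applies, with the response taken for the new averaged flow.

The off-diagonal entry of the normalized matrix is
$$\frac{\langle g,\xi+hy\rangle}{\|\xi+hy\|^2+\|g\|^2}.$$
Linearize its mean in $y$, using $\mathbb E\xi\xi^\top=I/m$. Up to errors $O(\|g\|^2)$, the response satisfies
$$Z_s=-h\xi e^{-hs},\qquad \theta_0=\alpha\langle g,\xi\rangle,\qquad \dot\theta=\alpha\big(1-\tfrac2m\big)\langle g,Z\rangle-\alpha\theta .$$
To the same accuracy,
$$\int_0^\infty e^{-hs}\theta_s\,ds=\frac{\alpha\langle g,\xi\rangle}{h+\alpha}\Big(\frac12+\frac1m\Big).$$
Formula (8) gives $v(0)=0$ and
$$Dv(0)=\frac\alpha m\Big[\Big(\frac12+\frac1m\Big)\frac h{h+\alpha}-\beta\Big]I,$$
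which is positive definite for large $h$. ∎

The shift in this example is only $1/m$, so it does not show that normalization is harmful for wide layers.

### 5.5 Does the Guarantee Extend to Adam?

No. Consider Adam without bias correction or a stabilizing constant. For a fixed $b>0$, let
$$V_t=(1-b\epsilon_t)V_{t-1}+b\epsilon_t(P_t^\top G_t)^{\odot2},\qquad W_{t+1}=W_t-\epsilon_tP_t\frac{M_t}{\sqrt{V_t}} .$$
The second moment forgets much more slowly than the first, in keeping with the Hamiltonian condition in [1].

**Proposition 3.** *With this update, for every $\beta\in[1/2,1)$ and $\alpha>0$, the minimizer of a strongly convex quadratic on $\mathbb R^{2\times2}$ can repel under Assumption 1.*

*Proof.* Since $k=1$, division by $\sqrt V$ is right multiplication by $N(V)=\operatorname{diag}(V)^{-1/2}$. Add $V_{t-1}$ to the state and set
$$W_t'=W_t-\epsilon_t\bar\beta P_tM_{t-1}N(V_{t-1}).$$
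On compact sets with $V>0$, we have $N(V_t)-N(V_{t-1})=O(\epsilon_t)$. The second line of (5) therefore holds with its two explicit terms multiplied on the right by $N(V_{t-1})$. The new errors are $P_t'\cdot O(\epsilon_t^2)+O(\epsilon_t^3)$.

Accordingly, multiply $\hat F_W$ and the matrix $\hat F_PP^\top G$ in (4) by $N$. Add the component $\hat F_V=b((P^\top G)^{\odot2}-V)$, and require $\nabla_Vf=O(\|F\|)$ of admissible functions. The proofs of Lemmas 1 and 2 are then unchanged.

Let $\Sigma=\mathbb E\xi\xi^\top$, let $V_*$ be its diagonal, and write $N=N(V_*)$. Use $u=(y,\theta,V-V_*)$. The linearization is block triangular, with new diagonal block $-bI$. The proof of Theorem 2 applies with $\dot x=-\theta NZ+O(\|u\|^3)$ and gives (8) multiplied by $N$. The response now has $y_0=-N\xi$ and $\dot y=-NZ$.

Choose $H_1=N^{-1}$. Up to errors $O(\|g\|^2)$,
$$Z_s=-\xi e^{-s},\qquad \theta_0=\alpha\langle g,\xi\rangle,\qquad \dot\theta=\alpha\langle g,Z\rangle-\alpha\operatorname{tr}(\Sigma)\,\theta.$$
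Hence $v(0)=0$ and
$$Dv(0)=-\alpha\Big(\beta-\frac1{2(1+\alpha\operatorname{tr}\Sigma)}\Big)N\Sigma H_2,$$
where the factor in parentheses is positive. Take
$$\Sigma=\begin{pmatrix}1&4\\4&25\end{pmatrix},\qquad H_2=\begin{pmatrix}25&-11\\-11&5\end{pmatrix},\qquad N=\operatorname{diag}(1,\tfrac15).$$
All three matrices are positive definite, but $\operatorname{tr}(N\Sigma H_2)=-14/5$. Thus $Dv(0)$ has positive trace and positive determinant, and both of its eigenvalues have positive real part. ∎

## 6 Related Works

**Low-rank optimization under noise.** The guarantee in [1] concerns exact gradients in continuous time, under a hypothesis that excludes nonstationary rest points. The closest work is that of He et al. [3], who identified the capture of the subspace by noise. They restore convergence through growing batches, isotropic noise or random projections. Their counterexample uses two-point noise, which has no density.

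Xie et al. [4] find a related failure in PowerSGD and modify that method, while LDAdam [5] keeps an error buffer. Ori [6] bounds the dynamic regret of an Oja projector, which measures subspace tracking and not the training loss. Thomas [7] reports that language-model gradients have no spectral gap at the ranks used in practice, so it matters that Theorem 1 assumes none.

**Slow dynamics of stochastic optimizers.** Motion on the $\epsilon^{-2}$ time scale is described by Katzenberger's theory [8], which was brought to SGD in [9]. Theorem 2 is a result of that kind, for rest points at which the gradient does not vanish. Wang et al. [10] show that momentum leaves the slow dynamics of ordinary SGD unchanged. Here it can reverse their direction.

Several tools are classical: perturbed test functions [11], the shifted momentum iterate [12], and the use of Sard's theorem in stochastic approximation [13]. The values $\beta=0$ and $\beta=1/2$ play the roles of the Itô and Stratonovich conventions, and inertia is known to select among such conventions [14]. The new ingredients are the drift (8) and the inequality of Lemma 3, which covers unstable and degenerate rest points and so makes the analysis global.

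## 7 Conclusion

A projector held by noise does not stop Online Subspace Descent. Under Assumption 1, its fluctuations produce descent in the discarded directions when $\beta\ge1/2$, and no smaller constant works for all problems. This progress accumulates as $\sum\epsilon_t^2$, so square-summable schedules can stall.

Our guarantee is asymptotic: the compactness argument gives no explicit value of $t_0$. Three questions remain. (1) What is the finite-time rate? (2) Does Theorem 1 extend to noise whose law depends on the weights? (3) Which adaptive preconditioners keep the drift pointing downhill?
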